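# Every stagnation test can slow the truncated Newton method to the speed of steepest descent, and a remedy for convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncated Newton methods often stop the conjugate gradient iteration when its latest steps add little to the reduction of the quadratic model. We prove that every such test needs $\Omega(\kappa\log(1/\varepsilon))$ outer iterations on some convex quadratics of fixed dimension and condition number $\kappa$. The window and the tolerances are arbitrary but do not change between outer iterations. Conjugate gradients start from zero and arithmetic is exact. The residual test with a constant forcing term is equally slow once the Hessian may differ from the model by an arbitrarily small relative amount. We then give a test that requires no problem constants. For strongly convex functions whose Hessians stay within a fixed factor of the model matrices, it needs $O(\log(\kappa/\varepsilon))$ outer iterations, each with at most $10\sqrt\kappa$ matrix-vector products. A corresponding bound is proved for self-concordant functions.

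**Mathematical subject classification:** Primary: 65K05; Secondary: 90C30, 65F10.

**Key words:** truncated conjugate gradient, Newton method, stopping test, backtracking, convergence rate.

## 1 Introduction

We study Newton's method for the problem

$$\min_{x\in\mathbb R^n} f(x)$$

when each step is computed by the conjugate gradient (CG) method [8] from the model

$$Q_k(s)=g_k^Ts+\tfrac12 s^TH_ks .$$

Here $g_k=\nabla f(x_k)$, and $H_k$ is the Hessian at $x_k$ or an approximation of it.

Tang and Yuan [16] argued that a trust region holds the method back in a large convex basin. They proposed to drop it there and to take truncated Newton steps as often as possible. This pays only if the truncated steps keep the speed of Newton's method, which depends on the test that stops CG. Their algorithm stops when the residual is small or, following Powell [14], when the last iteration contributes at most one percent of the total model reduction.

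We call tests of the second kind *stagnation tests*. Nash and Sofer [12] advocated one because the residual is a poor guide to the quality of a step, and it remains in use [2, 7]. Martens [10] measures progress over a longer window (with warm starts, which we do not treat). A plateau can clearly deceive such a test once. The question is whether it can be deceived at every outer iteration, and whether a longer window or a smaller tolerance prevents this.

The closest results we know concern CG restarted after a *fixed* number of steps. Akaike [1] and Forsythe [6] studied its two-step oscillations, and Forsythe's conjecture about them was recently resolved in [4]. Those results do not cover lengths chosen by a test. For the residual test the local theory is classical [5]. Global guarantees of Newton type use tolerances that depend on the smallest eigenvalue or the condition number [15, 17], or assume that each step achieves a fixed fraction of the optimal model reduction [9].

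We prove three results.

1. No stagnation test, in the sense of Definition 2.1, improves the worst-case order of steepest descent. This holds on quadratics with exact Hessians (Theorem 3.3).
2. A residual test with a constant forcing term is no better on functions that are arbitrarily close to quadratic. It does not help to require a stagnation test as well (Theorem 3.4).
3. A new test, which stores one scalar, retains the global bounds of Newton's method up to logarithmic terms, with $O(\sqrt\kappa)$ products per step. This holds for strongly convex functions with bounded relative variation of the Hessian, and for self-concordant functions (Theorems 3.5 and 3.6).

Section 2 describes the algorithm and the tests, and Section 3 contains the theorems. Section 4 gives an example in four variables on which the algorithm of [16] converges only linearly. Section 5 concludes.

## 2 The algorithm

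Throughout, $H_k$ is positive definite, arithmetic is exact, and CG starts from $s_0=0$. We omit $k$ when discussing one run of CG. The iterate $s_j$ minimizes $Q$ on $\operatorname{span}\{g,Hg,\dots,H^{j-1}g\}$. Put

$$r_j=g+Hs_j,\qquad D_j=-Q(s_j),\qquad \delta_j=D_j-D_{j-1}.$$

The residuals $r_j$ are mutually orthogonal, and

$$-g^Ts_j=s_j^THs_j=2D_j,\qquad \delta_j\ge \frac{\|r_{j-1}\|^2}{2\|H\|}. \tag{1}$$

The inequality follows by comparing $s_j$ with $s_{j-1}-r_{j-1}/\|H\|$. We write $\|x\|_H^2=x^THx$.

The *residual test* with forcing term $\eta\in(0,1)$ is

$$\|r_j\|\le\eta\|g\|. \tag{2}$$

The usual stagnation tests have the form

$$D_j-D_{\ell_j}\le\theta_jD_j,\qquad 0\le \ell_j<j,\quad 0<\theta_j<1. \tag{3}$$

The test of [14, 16] has $\ell_j=j-1$ and $\theta_j=0.01$. That of [12] has $\ell_j=j-1$ and $\theta_j=0.5/j$. A cautious user might take $\ell_j=\lfloor j/2\rfloor$, or even $\ell_j=\lfloor\log j\rfloor$ and $\theta_j=10^{-j}$. The following definition covers all of these.

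**Definition 2.1.** A stopping test is a *stagnation test* if there are an unbounded sequence of integers $\ell_j\in[0,j)$ and numbers $\zeta_j\in(0,\frac12)$, both independent of $k$, with the following property. If $\delta_i>(1-\zeta_j)D_j$ for some $i\le j$, then the test holds at iteration $j$ if and only if $i\le\ell_j$.

In words, when one iteration accounts for almost all the progress, the test holds exactly when that iteration is old enough. In all other situations its behaviour is arbitrary. For (3) with unbounded $\ell_j$, take $\zeta_j<\min\{\theta_j,1-\theta_j\}$.

**Algorithm 2.2 (Truncated Newton method with backtracking)**

*Step 1.* Choose $x_0$ and a stopping test. Set $k:=0$ and $T_{-1}:=0$.

*Step 2.* If $g_k=0$, stop. Run CG on $Q_k$ up to the first $j\ge1$ at which the test holds or $r_j=0$. Set $s:=s_j$ and $D:=D_j$.

*Step 3.* Find the largest $\tau\in\{1,\frac12,\frac14,\dots\}$ with $f(x_k+\tau s)\le f(x_k)-\tau D/2$.

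*Step 4.* Set $x_{k+1}:=x_k+\tau s$ and $T_k:=\max\{T_{k-1},\|s\|^2/D\}$. Increase $k$ by one and go to Step 2.

The scalar $T_k$ is used only by our new test, which we call the *guard*:

$$D_j\sum_{i=0}^j\|r_i\|^{-2}\ \ge\ 17\max\Big\{T_{k-1},\frac{\|s_j\|^2}{D_j}\Big\}. \tag{4}$$

It is regarded as true when $r_j=0$.

The number $2/T_k$ is the least model curvature along any step so far. Thus (4) resembles the error estimate of Meurant and Tichý [11], in which a Ritz value replaces the smallest eigenvalue. Such a replacement can be wrong by any factor, so it certifies no single step. Our guarantee concerns the whole sequence.

## 3 Convergence

The *spectral measure* $w$ of a pair $(H,g)$ gives each eigenvalue $\lambda$ the weight $w(\lambda)$, the squared norm of the projection of $g$ on its eigenspace. Writing $s=-q(H)g$, we have

$$2D_j=\max_{\deg q<j}\int(2q-\lambda q^2)\,dw. \tag{5}$$

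Suppose that $w$ has at least $j$ atoms in $(0,\infty)$. Then the maximizer is unique, and $r_j=p(H)g$, where $p=1-\lambda q$ is the only polynomial with

$$\deg p\le j,\qquad p(0)=1,\qquad \int p\,\phi\,dw=0\quad\text{whenever }\deg\phi<j. \tag{6}$$

We say that a *run of length $j$* sends $w$ to $p^2w$. Both $p$ and $\delta_1,\dots,\delta_j$ depend continuously on the moments of $w$. All this remains true for positive semidefinite $H$. The weight of an atom at $0$ is unchanged by a run.

We need two classical facts. The first describes CG on a Stieltjes string, and the second goes back to [3, 6]. We include their short proofs.

**Lemma 3.1.** *Given positive $a_0,\dots,a_N$ and $R_1,\dots,R_N$, define a symmetric matrix $B$ by*

$$x^TBx=\sum_{j=1}^N\frac{(u_{j-1}-u_j)^2}{R_j},\qquad u_j=\frac{x_j}{\sqrt{a_j}}. \tag{7}$$

*Then CG for $(B,e_0/\sqrt{a_0})$ has $\delta_j=R_j/2$ and $r_j=e_j/\sqrt{a_j}$ for $1\le j\le N$. Every measure with $N+1$ atoms in $[0,\infty)$, one of them $0$, is the spectral measure of such a pair.*

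**Proof.** The $j$th Krylov space is $\operatorname{span}\{e_0,\dots,e_{j-1}\}$. On it, $Q=\sum_{i\le j}(d_i+d_i^2/(2R_i))$ with $d_i=u_{i-1}-u_i$. The minimum is at $d_i=-R_i$, which gives both formulae.

Conversely, in a Lanczos basis with suitable signs, the matrix $B$ is tridiagonal with negative off-diagonal entries and $g$ is a positive multiple of $e_0$. By the Perron–Frobenius theorem, $B$ has a positive null vector $(\sqrt{a_j})$, which we scale so that $a_0=\|g\|^{-2}$. The matrix $(\sqrt{a_ia_j}B_{ij})$ has zero row sums. Hence (7) holds with $1/R_j=-\sqrt{a_{j-1}a_j}\,B_{j-1,j}$. □

**Lemma 3.2.** *Let $w$ have $n$ atoms in $[0,\infty)$, and let $\omega$ be the monic polynomial with these zeros. A run of length $n-1$ sends $w$ to a positive multiple of*

$$\frac1{w(\lambda)\,\omega'(\lambda)^2}. \tag{8}$$

*If $0$ is an atom, the next run of length $n-1$ has the same reductions $\delta_j$ in reverse order.*

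**Proof.** The vectors on $n$ points that annihilate all polynomials of degree less than $n-1$ are the multiples of $1/\omega'(\lambda)$. By (6), $pw$ is a nonzero vector of this kind, which gives (8). If $0$ is an atom, Lemma 3.1 shows that the run ends with residual $e_N/\sqrt{a_N}$, where $N=n-1$. The next run traverses the same string backwards. □

We now prove the main result.

**Theorem 3.3.** *For every stagnation test there are a dimension $n$ and constants $C,\kappa_0$ with the following property. For every $\kappa\ge\kappa_0$ there are a positive definite $n\times n$ matrix $A$ of condition number $\kappa$ and a point $x_0\neq0$ such that Algorithm 2.2, with $f(x)=\frac12x^TAx$ and $H_k=A$, satisfies*

$$f(x_{k+1})\ge(1-C/\kappa)f(x_k)\qquad\text{for all }k. \tag{9}$$

**Proof.** For this $f$ the unit step is accepted and $g_{k+1}$ is the last CG residual, so the algorithm is a sequence of runs. Let

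$$M(i)=\min\{j:\ell_j\ge i\}.$$

Then $M$ is nondecreasing and $M(i)>i$. Call a run of length $M(i)$ *$i$-peaked* if

$$\delta_{\min\{i,j\}}>(1-\zeta_j)D_j,\qquad j=1,\dots,M(i).$$

In such a run the test first holds at $j=M(i)$. The property is invariant under scaling of the measure, and it survives small changes of its moments.

A *cycle* is a finite list of measures with the same $n$ atoms $0=\lambda_1<\dots<\lambda_n$, in which each measure is sent to the next, and the last to the first, by a peaked run of length less than $n$.

*A cycle implies the theorem.* Let $w$ be its first measure. Put

$$\mu=\lambda_n/(\kappa-1),\qquad A=\operatorname{diag}(\lambda_i+\mu),\qquad g_0=\big(\sqrt{w(\lambda_i)}\big)_i .$$

If $p$ satisfies (6) for a measure, then $p(\lambda-\mu)/p(-\mu)$ satisfies (6) for its translate by $\mu$. For small $\mu$ the finitely many translated runs are still peaked. By induction, the spectral measure of every $g_k$ is a multiple of the translate of a member of the cycle. Hence

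$$f(x_k)-f(x_{k+1})\le C_1(g_k)_1^2,$$

where $C_1$ is independent of $k$ and of small $\mu$. Since $f(x_k)\ge(g_k)_1^2/(2\mu)$, (9) follows. It remains to construct a cycle.

*Case 1: $M(i)\le2i-1$ for some $i$.* Take the least such $i$. It is at least $2$. If $M(i)=2i-1$, put $i'=i$. Otherwise $2i-2\ge M(i)\ge M(i-1)\ge2i-2$, and we put $i'=i-1$. In both cases

$$N:=M(i)=M(i')=i+i'-1.$$

Use Lemma 3.1 with $a_j=1$ and $R_j=K^{-|j-i|}$. For large $K$, the run from $e_0$ to $e_N$ is $i$-peaked and the run back is $i'$-peaked. This is a cycle.

*Case 2: $M(i)\ge2i$ for all $i$.* Put

$$m=M(1),\qquad n=M(m+1)+1,\qquad J=n-2(m+1)\ge1,\qquad t=\lceil J/m\rceil .$$

The cycle will consist of $t$ runs of length $m$ and one run of length $n-1$.

**(a) The short runs.** We construct them backwards. By Lemma 3.1 with rapidly increasing $R_j$, there is a measure $\nu_t$ with atoms $0=y_0<\dots<y_m$ whose reductions satisfy

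$$\delta_j>(1-\zeta_j)D_j,\qquad j=1,\dots,m. \tag{10}$$

Suppose that $\nu_k$ is given, with at least $m+1$ atoms. The function

$$G_k(\xi)=\int\frac{d\nu_k(\lambda)}{\lambda-\xi}$$

has positive derivative and has a zero between any two consecutive atoms. Choose $m$ of these zeros, $\xi_{k1},\dots,\xi_{km}$. With $[\xi]$ denoting a unit mass at $\xi$, define

$$p_k(\lambda)=\prod_{l=1}^m\Big(1-\frac\lambda{\xi_{kl}}\Big),\qquad \nu_{k-1}=\frac{\nu_k}{p_k^2}+\sum_{l=1}^m\beta_{kl}[\xi_{kl}]. \tag{11}$$

For any $\beta_{kl}\ge0$ and $\deg\phi<m$, partial fractions give

$$\int p_k\phi\,d\nu_{k-1}=\int\frac{\phi}{p_k}\,d\nu_k=\sum_l\frac{\phi(\xi_{kl})}{p_k'(\xi_{kl})}G_k(\xi_{kl})=0 .$$

So a run of length $m$ sends $\nu_{k-1}$ to $p_k^2\nu_{k-1}=\nu_k$.

For $k\ge2$, take all $\beta_{kl}$ positive. For $k=1$, take the first $J-(t-1)m$ positive and the others zero. As $\beta_{k1}\to\infty$ with the other weights fixed, (5) shows that both $\delta_1$ and $D_m$ are asymptotic to $\beta_{k1}/(2\xi_{k1})$. We fix $\beta_{k1}$ so large that the run is $1$-peaked, and then pass to $k-1$.

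All the points $y_j$ and $\xi_{kl}$ are distinct. The set $Z$ of atoms of $\nu_0$ consists of the $y_j$ and of exactly $J$ of the $\xi_{kl}$.

**(b) Closing the cycle.** The runs in (a) delete atoms, so they cannot yet belong to a cycle. We now split each $y_j$ in two and move the other atoms slightly off the roots.

Let the vector $\xi=(\xi_{kl})$ vary near its value $\xi^*$ from (a). Keep $\nu_t$ and the $\beta_{kl}$ fixed, and define $p_k$, $\nu_k$ and $Z$ through (11). Put

$$P=p_1\cdots p_t,\qquad F(\lambda)=P(\lambda)\prod_{j=0}^m(\lambda-y_j)\prod_{z\in Z}(\lambda-z).$$

Each $z\in Z$ is a zero of $F$ of multiplicity exactly two. Let $n_z=2$ if $z$ is one of the $y_j$, and $n_z=1$ otherwise. Set

$$b_z=\frac{2n_z}{\nu_0(z)\,|F''(z)|}.$$

For small $h>0$, consider the $n$ points $y_0,\dots,y_m$ and $z+hb_z$, $z\in Z$. They are distinct, and $P$ vanishes at none of them. Let $\omega$ be the monic polynomial with these zeros. Define measures on them by

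$$w_0(\lambda)=\frac{h}{|P(\lambda)\omega'(\lambda)|},\qquad w_k=p_k^2w_{k-1}\quad(1\le k\le t). \tag{12}$$

For $z\in Z$, write $P\omega=(\lambda-z)(\lambda-z-hb_z)F_z(\lambda)$. Each of the $n_z$ atoms near $z$ then has weight

$$w_0(\lambda)=\frac1{b_z|F_z(\lambda)|}.$$

This expression is smooth in $(\xi,h)$ near $(\xi^*,0)$. At $h=0$ we have $F_z(z)=F''(z)/2$, so these weights add up to $\nu_0(z)$. Therefore the moments of each $w_k$ extend smoothly to $h=0$, where $w_k=\nu_k$.

The polynomials $p_k/(\lambda-\xi_{kl})$, $l=1,\dots,m$, span the polynomials of degree less than $m$. Thus $p_k$ satisfies (6) for $w_{k-1}$ exactly when

$$\Psi_{kl}(\xi,h):=\int\frac{p_k(\lambda)^2}{\lambda-\xi_{kl}}\,dw_{k-1}(\lambda)=0,\qquad l=1,\dots,m. \tag{13}$$

The integrands are polynomials, so $\Psi$ is smooth. At $h=0$ we have $\Psi_{kl}=G_k(\xi_{kl})$, and the function $G_k$ depends only on the $\xi_{k'l'}$ with $k'>k$. Hence $\Psi(\xi^*,0)=0$, and the Jacobian with respect to $\xi$ is triangular with diagonal entries $G_k'(\xi_{kl})>0$.

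By the implicit function theorem, the $tm$ equations (13) have a solution $\xi(h)$ that tends to $\xi^*$ as $h\to0$. For small $h>0$, runs of length $m$ then send $w_0$ to $w_1$, and so on up to $w_t$. By continuity these runs are $1$-peaked.

By (12), $w_t=h|P|/|\omega'|$. By (8), a run of length $n-1$ sends $w_t$ to a multiple of $w_0$. The multiple is $1$, because the weight at $0$ never changes.

**(c) The long run is $(m+1)$-peaked.** Consider its reductions as $h\to0$.

The first $m$ tend to those of $\nu_t$, which satisfy (10).

By Lemma 3.2, the last $m+J$ reductions, namely $\delta_{m+2},\dots,\delta_{n-1}$, are the first $m+J$ reductions of $w_0$ in reverse order. They stay bounded, because $\nu_0$ has $m+J$ atoms in $(0,\infty)$.

Finally, insert $q=K\prod_{j=1}^m(1-\lambda/y_j)$ in (5). This gives $\liminf D_{m+1}\ge K\nu_t(0)$ for every $K$. Hence $\delta_{m+1}\to\infty$.

Since $n-1=M(m+1)$, the run is $(m+1)$-peaked for small $h$. Thus $w_0,\dots,w_t$ is a cycle. □

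By (1), every outer iteration on such a quadratic multiplies $f$ by at most $1-1/\kappa$. So the worst-case number of outer iterations needed for relative accuracy $\varepsilon\le\frac12$ is $\Theta(\kappa\log(1/\varepsilon))$ for every stagnation test.

In these examples the unit step is the exact line minimizer, so a better line search does not help. The examples of Case 1, which applies whenever $\ell_j>j/2$ for some $j$, are also stable. Indeed, (8) is an involution on all measures with $n$ atoms, so the oscillation persists for all nearby $A$ and $x_0$.

On a quadratic with exact Hessian, the residual test gives $\|g_k\|\le\eta^k\|g_0\|$. The next theorem shows that this guarantee is fragile. We write $f^*=\min f$.

**Theorem 3.4.** *Fix $\eta\in(0,1)$ and $\sigma\in(0,\frac12]$. Suppose that CG is stopped either (i) when (2) holds, or (ii) when both (2) and a given stagnation test hold. Then there are $n$, $C$ and $\kappa_0$ such that, for every $\kappa\ge\kappa_0$, there are a positive definite $n\times n$ matrix $H$ of condition number $\kappa$, a quadratic $f$ with*

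$$(1-\sigma)H\preceq\nabla^2f\preceq(1+\sigma)H, \tag{14}$$

*and a nonoptimal $x_0$ for which Algorithm 2.2 with $H_k=H$ satisfies*

$$f(x_k)-f^*\ge(1-C/\kappa)^k\,(f(x_0)-f^*)\qquad\text{for all }k. \tag{15}$$

*Moreover, for every $K$ there is a $C^\infty$ function, satisfying (14) everywhere, for which (15) holds for $k\le K$ with exact Hessians $H_k=\nabla^2f(x_k)$.*

**Proof.** Fix an integer $J>\eta^{-2}$. We use a string (7) with one large value $R_i=R$ and all other $R_j=1$. Its remaining data are as follows.

- For (i), take $N=i=J$, $a_0=\dots=a_{J-1}=1$ and $a_J=J$.
- For (ii), take $i=2$, $N=M(2)$, $a_0=1$, $a_1=(N-1)J-1$ and $a_2=\dots=a_N=J$.

Let $g=e_0$ and $H=B+\mu I$. By Lemma 3.1 and continuity, CG stops at $j=N$ if $R$ is large and $\mu$ is then small enough. Denote the step by $s$ and the residual by $r$.

Let $z$ be the unit null vector of $B$ that is a positive multiple of $(\sqrt{a_j})$. Put

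$$U=2zz^T-I,\qquad \gamma=\frac{z^Tr}{z^Tg}=1+\mu\frac{z^Ts}{z^Tg},\qquad d=\gamma Ug-r .$$

Then $z^Td=0$. At $\mu=0$ we have $z^Ts<0$, so $1-C_1\mu\le\gamma<1$ for small $\mu>0$.

In both cases $\sum_{j<i}a_j=\sum_{j\ge i}a_j$. Let $\bar u_-$ and $\bar u_+$ be the averages of the $u_j$, with weights $a_j$, over $j<i$ and $j\ge i$. At $\mu=0$, every $x$ satisfies

$$d^Tx=(\bar u_--u_0)+(\bar u_+-u_N)\le\sum_{j\ne i}|u_{j-1}-u_j|\le\sqrt{N\,x^TBx}.$$

Also $s^TBs\ge R$ at $\mu=0$. Let $s_\perp$ be the projection of $s$ on $z^\perp$, where $B$ is positive definite. Fix $R>N/\sigma^2$. By continuity,

$$\|d\|_{H^{-1}}\le\sigma\|s_\perp\|_H\qquad\text{for small }\mu.$$

A multiple of a reflection of $z^\perp$ maps $H^{1/2}s_\perp$ to $H^{-1/2}d$. Hence there is a symmetric $E$ with

$$Ez=0,\qquad Es=d,\qquad \|H^{-1/2}EH^{-1/2}\|\le\sigma.$$

Let $f(x)=\frac12x^T(H+E)x$ and $g_0=g$. The unit step reduces $f$ by at least $(1-\sigma)D$, so it is accepted. Therefore $g_1=r+Es=\gamma Ug$. The orthogonal matrix $U$ commutes with $H$ and $E$. By induction, $g_k=\gamma^kU^kg$ and $f(x_k)=\gamma^{2k}f(x_0)$. Taking $\mu=\|B\|/(\kappa-1)$ proves (15).

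For the last assertion, let $\chi$ be a fixed smooth function that equals $1$ near $0$ and vanishes on $[1,\infty)$. Subtract from $f$ the terms

$$\tfrac12(x-x_k)^TE(x-x_k)\,\chi(\|x-x_k\|_H/\varrho),\qquad k=0,\dots,K.$$

Choose $\varrho$ so small that the balls $\|x-x_k\|_H\le\varrho$ are disjoint and avoid $0$. The values and gradients at the $x_k$ are unchanged, and the Hessians there become $H$. In the coordinates $H^{1/2}x$, each term has Hessian of norm at most $C_\chi\sigma$, where $C_\chi$ depends only on $\chi$. Starting the construction with $\sigma/(1+C_\chi)$ in place of $\sigma$ gives (14). The minimizer is still $0$. □

We turn to the guard. The next theorem applies to all the examples above, with $c\le2$.

**Theorem 3.5.** *Let $f$ be twice continuously differentiable. Suppose that, for some $c\ge1$ and $0<\mu\le L$,*

$$\mu I\preceq H_k\preceq LI,\qquad c^{-1}H_k\preceq\nabla^2f(x)\preceq cH_k\qquad\text{for all }x\text{ and }k.$$

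*Put $\kappa=L/\mu$.*

*(a) The guard (4) holds at every $j\ge\sqrt{68\kappa}$. If it is the only test, each run uses at most $10\sqrt\kappa$ matrix-vector products.*

*(b) If every run ends at an iteration where (4) holds, then*

$$f(x_k)-f^*\le128c^2\kappa\Big(1-\frac1{22c^2}\Big)^k(f(x_0)-f^*).$$

**Proof.** (a) By (1) and the Cauchy–Schwarz inequality, the left side of (4) is at least $j^2/(2L)$. Also $\|s_j\|^2/D_j\le2/\mu$, so $T_k\le2/\mu$ for all $k$. The right side is therefore at most $34/\mu$.

(b) Fix $k$, and write $x=x_k$, $H=H_k$ and $T=T_k$. Let $\bar r$ be the average of $r_0,\dots,r_j$ with weights proportional to $\|r_i\|^{-2}$. Let $\bar s$ be the same average of $s_0,\dots,s_j$. If $r_j=0$, take $\bar r=0$ and $\bar s=s_j$. Orthogonality of the residuals, (1) and (4) give

$$\bar r=g_k+H\bar s,\qquad \|\bar s\|_H^2\le2D,\qquad \|\bar r\|^2\le\frac{D}{17T},\qquad \|s\|^2\le TD. \tag{16}$$

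For a vector $v$, define

$$\Phi_v(x)=f(x)-v^Tx-\inf_y\{f(y)-v^Ty\}\ge0 .$$

This is convex in $v$. The Hessian bounds imply

$$\Phi_{\bar r}(x)\le\frac c2\|g_k-\bar r\|^2_{H^{-1}}\le cD,\qquad f(x+\tau s)\le f(x)-2\tau D+c\tau^2D \tag{17}$$

for $0\le\tau\le1$. Thus Step 3 accepts any $\tau\le3/(2c)$, and it returns $\tau\ge3/(4c)$.

For the proof only, define

$$v_0=g_0,\qquad v_{k+1}=(1-\alpha)v_k+\alpha\bar r,\quad \alpha=\frac{\tau}{8c},\qquad W_k=\frac{\Phi_{v_k}(x_k)}{T_k}+16c\|v_k\|^2 .$$

By convexity, (16) and (17),

$$\Phi_{v_{k+1}}(x)\le(1-\alpha)\Phi_{v_k}(x)+\alpha cD,\qquad \|v_{k+1}\|^2\le(1-\alpha)\|v_k\|^2+\frac{\alpha D}{17T}.$$

For every $v$, Step 3 and (16) give

$$\Phi_v(x_{k+1})-\Phi_v(x)\le-\frac{\tau D}2+\tau\|v\|\sqrt{TD}\le-\frac{\tau D}4+\tau T\|v\|^2. \tag{18}$$

Apply (18) with $v=v_{k+1}$ and use $T_{k+1}\ge T$. We obtain

$$W_{k+1}\le(1-\alpha)\frac{\Phi_{v_k}(x)}T+(16c+\tau)(1-\alpha)\|v_k\|^2+\Big(\alpha c-\frac\tau4+\frac{(16c+\tau)\alpha}{17}\Big)\frac DT .$$

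The last bracket is at most $\tau/8-\tau/4+\tau/8=0$. Moreover,

$$(16c+\tau)(1-\alpha)=16c(1+\alpha/2)(1-\alpha)\le16c(1-\alpha/2).$$

Hence

$$W_{k+1}\le\Big(1-\frac\alpha2\Big)W_k\le\Big(1-\frac1{22c^2}\Big)W_k. \tag{19}$$

At the start, $W_0=16c\|g_0\|^2\le32c^2L\,(f(x_0)-f^*)$. If $x^*$ is the minimizer, then

$$f(x)-f^*\le\Phi_v(x)+\|v\|\,\|x-x^*\|,\qquad \|x-x^*\|^2\le\frac{2c}\mu(f(x)-f^*).$$

These two inequalities give

$$f(x_k)-f^*\le2\Phi_{v_k}(x_k)+\frac{2c}\mu\|v_k\|^2\le\frac4\mu W_k .$$

Together with (19), this proves (b). □

The contraction factor has the same dependence on $c$ as the bound for exact damped Newton steps in [9]. For fixed $c$, the guard alone needs $O(\sqrt\kappa\log(\kappa/\varepsilon))$ products in total. When $\varepsilon\le1/\kappa$, this is the optimal order for Krylov methods on quadratics of large dimension [13, Section 2.1.4]. Part (b) also shows that any other test acquires the same outer bound if it is allowed to stop CG only when (4) holds.

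The same algorithm works for standard self-concordant functions, which we set to $+\infty$ outside their domain. Put $\psi(t)=t-\log(1+t)$ and $\psi_*(t)=-t-\log(1-t)$. We use the bounds [13, Theorems 4.1.7 and 4.1.8]

$$\psi(\|d\|_H)\le f(x+d)-f(x)-\nabla f(x)^Td\le\psi_*(\|d\|_H),\qquad H=\nabla^2f(x), \tag{20}$$

where the upper bound requires $\|d\|_H<1$.

**Theorem 3.6.** *Let $f$ be standard self-concordant and have a minimizer. Let $H_k=\nabla^2f(x_k)$, and suppose that $\mu I\preceq H_k\preceq LI$ at the iterates, with $\mu>0$. Then Theorem 3.5(a) holds. If every run ends where (4) holds and $0<\varepsilon\le\frac14$, then $f(x_k)-f^*\le\varepsilon$ whenever*

$$k\ge180\,(f(x_0)-f^*)+88\log\frac{1024\|g_0\|^2}{\mu\varepsilon}.$$

**Proof.** The proof of Theorem 3.5(a) is unchanged. Since $\psi$ and $\psi_*$ are conjugate, (20) gives

$$\psi(\|g_k-v\|_{H_k^{-1}})\le\Phi_v(x_k)\le\psi_*(\|g_k-v\|_{H_k^{-1}}), \tag{21}$$

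where the upper bound requires an argument less than $1$. We also use $\psi(t)\ge t^2/(2+2t)$, and $\psi_*(t)\le t^2$ for $t\le\frac12$. Define $W_k$ as before, with $c=2$.

If $D\le\frac18$, then (20) and (21) yield $\Phi_{\bar r}(x_k)\le2D$ and the second inequality of (17) with $c=2$. So (19) gives $W_{k+1}\le(1-\frac1{88})W_k$.

If $D>\frac18$, set $v_{k+1}=v_k$ instead. Then (18) gives $W_{k+1}\le(1+\frac1{32})W_k$. Put $b=\sqrt{2D}>\frac12$ and $\hat\tau=1/(1+b)$. By (20),

$$f(x_k+\hat\tau s)\le f(x_k)-\psi(b)\le f(x_k)-\hat\tau D.$$

By convexity, Step 3 accepts every $\tau\le\hat\tau$. So $f$ decreases by at least $\hat\tau D/4\ge\frac1{48}$. There are therefore at most $48(f(x_0)-f^*)$ iterations of this kind.

Combining the two cases,

$$W_k\le32\|g_0\|^2\exp\frac{180(f(x_0)-f^*)-k}{88}\le\frac{\mu\varepsilon}{32}.$$

Thus $\Phi_{v_k}(x_k)\le\varepsilon/16$ and $\|v_k\|_{H_k^{-1}}\le\sqrt\varepsilon/32$. The lower bound in (21) gives $\|g_k-v_k\|_{H_k^{-1}}\le\sqrt\varepsilon/2$, so $\|g_k\|_{H_k^{-1}}\le\sqrt\varepsilon$. The upper bound in (21), with $v=0$, completes the proof. □

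## 4 A numerical example

We apply Algorithm 2.2 of [16], with its published parameters, to $f(x)=\frac12x^TAx$, where

$$A=\begin{pmatrix}100&-100&0&0\\-100&101&-1&0\\0&-1&101&-100\\0&0&-100&100\end{pmatrix}+\mu I,\qquad 0<\mu\le1,$$

starting from the point with $g_0=e_0=(1,0,0,0)^T$. The condition number is $\kappa=1+(101+\sqrt{10001})/\mu$. All figures below come from closed formulae.

The first three pivots of $A$ satisfy

$$d_1=100+\mu,\qquad 1<d_2<1+2\mu,\qquad d_3>100.$$

CG gives $\delta_j=\|r_{j-1}\|^2/(2d_j)$ and

$$r_1=\frac{100}{d_1}e_1,\qquad r_2=\frac{100}{d_1d_2}e_2,\qquad r_3=\gamma e_3,$$

where

$$\gamma^{-1}=10^{-4}d_1d_2d_3=1+2.04\mu+0.0302\mu^2+0.0001\mu^3 .$$

All three residuals have norm greater than $\frac14$, so the residual test of [16] never holds. However,

$$\frac{\delta_2}{\delta_1}=\frac{10^4}{d_1d_2}>1,\qquad \frac{\delta_3}{\delta_2}=\frac1{d_2d_3}<0.01 .$$

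The stagnation test therefore stops CG after exactly three iterations. Actual and predicted reductions agree, so the algorithm keeps using its unconstrained subproblem. Since $A$ is invariant under reversal of the coordinates, $\|g_k\|=\gamma^k$ for all $k$.

| $\mu$ | $\kappa$ | $\gamma$ | Iterations to reach $\Vert g_k\Vert\le10^{-6}$ |
|---|---|---|---|
| $1$ | $2.0\times10^2$ | $0.326$ | $13$ |
| $10^{-2}$ | $2.0\times10^4$ | $0.980$ | $685$ |
| $10^{-4}$ | $2.0\times10^6$ | $0.999796$ | $6.8\times10^4$ |
| $10^{-6}$ | $2.0\times10^8$ | $0.99999796$ | $6.8\times10^6$ |

Table 1 – The algorithm of [16] on the example (rounded values).

The tolerance $\varepsilon_k=\min\{0.01,\|g_k\|^{1/2}\}$ of [16] tends to zero here, yet convergence is only linear. The superlinear convergence theorem [16, Theorem 3.2] therefore needs $\varepsilon_k$ to mean the residual actually attained. Its inequality (24) can fail when the stagnation test ends the run.

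The guard behaves differently. By (1), $\|s_j\|\ge2D_j/\|g\|$, so (4) requires $\|g\|^2\sum_{i\le j}\|r_i\|^{-2}\ge68$. In the example this quantity is less than $64$ for $j\le3$. The guard thus forces a fourth CG iteration, which solves the problem exactly.

## 5 Conclusions

No fixed choice of windows and tolerances gives a stagnation test a better worst-case order than steepest descent. A constant forcing term has the same defect on nearly quadratic functions. Under the convexity assumptions of Theorems 3.5 and 3.6, the guard (4) removes the defect without any knowledge of the spectrum.

The lower bounds are worst-case statements. They do not cover warm starts, rounding errors, or tolerances that tend to zero with $k$, and we do not know whether the cycles of Case 2 can be made stable. The constant $17$ in (4) was chosen for a short proof, and the guard has not been tested on benchmark problems.

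## References

[1] H. Akaike, *On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method.* Ann. Inst. Statist. Math., **11** (1959), 1–16.

[2] A. Ansari-Önnestam, A. Forsgren and P.E. Gill, *On modified Newton methods for unconstrained optimization based on Lanczos tridiagonalization.* arXiv:2610.31110, (2026).

[3] C. de Boor and G.H. Golub, *The numerically stable reconstruction of a Jacobi matrix from spectral data.* Linear Algebra Appl., **21** (1978), 245–260.

[4] M.J. Colbrook, G. Stepaniants and A. Townsend, *A complete resolution of Forsythe's conjecture: consequences for restarted Krylov methods and discrete dynamics.* arXiv:2609.04659, (2026).

[5] R.S. Dembo, S.C. Eisenstat and T. Steihaug, *Inexact Newton methods.* SIAM J. Numer. Anal., **19** (1982), 400–408.

[6] G.E. Forsythe, *On the asymptotic directions of the s-dimensional optimum gradient method.* Numer. Math., **11** (1968), 57–76.

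[7] L. Galli and C.-J. Lin, *A study on truncated Newton methods for linear classification.* IEEE Trans. Neural Netw. Learn. Syst., **33** (2022), 2828–2841.

[8] M.R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems.* J. Res. Nat. Bur. Standards, **49** (1952), 409–436.

[9] S.P. Karimireddy, S.U. Stich and M. Jaggi, *Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients.* arXiv:1806.00413, (2018).

[10] J. Martens, *Deep learning via Hessian-free optimization.* Proceedings of the 27th International Conference on Machine Learning, (2010).

[11] G. Meurant and P. Tichý, *Approximating the extreme Ritz values and upper bounds for the A-norm of the error in CG.* Numer. Algorithms, **82** (2019), 937–968.

[12] S.G. Nash and A. Sofer, *Assessing a search direction within a truncated-Newton method.* Oper. Res. Lett., **9** (1990), 219–221.

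[13] Yu. Nesterov, *Introductory Lectures on Convex Optimization.* Kluwer, Boston, (2004).

[14] M.J.D. Powell, *The NEWUOA software for unconstrained optimization without derivatives.* Large-Scale Nonlinear Optimization, Springer, (2006).

[15] F. Roosta-Khorasani and M.W. Mahoney, *Sub-sampled Newton methods.* Math. Program., **174** (2019), 293–326.

[16] M. Tang and Y. Yuan, *Using truncated conjugate gradient method in trust-region method with two subproblems and backtracking line search.* Comput. Appl. Math., **29**(2) (2010), 89–106.

[17] Y. Zhang and L. Xiao, *DiSCO: distributed optimization for self-concordant empirical loss.* Proceedings of the 32nd International Conference on Machine Learning, (2015).
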